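# One Near-Optimal Protocol for Approximate Symmetric Frequency Queries over Any Known Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nonnegative counts of $n$ elements are split arbitrarily among the nodes of a known network, and every link has a budget of bits. We determine what can be learned about the profile of the data, that is, the sorted list of aggregate counts. We give a single randomized protocol that competes with all interactive protocols on all queries about the profile. If any protocol answers a query within the budgets, then ours gives an answer that is correct for a profile within a factor $1+O(\epsilon)$ of the true one, in both count and rank. It exceeds each budget by a factor polynomial in $1/\epsilon$ and the logarithm of the problem size.**

**The reason is that hidden icebergs are the only obstacle, and an explicit formula in the cuts of the network says how large they can be. With the same slack, this formula gives the best approximation ratio for every symmetric norm on every network. On trees with equal budgets and at least $\sqrt n$ data sites, one round of summable sketches suffices. We assume shared randomness, and we count bits per link rather than latency or total traffic.**

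## I. Introduction

A monitoring system asks many questions of the same distributed data. It may want the largest flow, the volume of the hundred largest flows, a frequency moment, or a test of whether the traffic still follows a power law. Each of these depends only on the sorted list of aggregate counts. Each is complicated by *global icebergs*, elements that are large in total but unremarkable at every node.

Zhao, Lall, Ogihara and Xu [1] detect icebergs by adding up sketches along a spanning tree. When non-icebergs are at most a $\lambda$ fraction of the iceberg threshold, each node sends $O(n\lambda^2)$ counters, and fewer if the total count is known. They close by suggesting that summable sketches might serve any frequency query.

Behind that suggestion lies a general question: given a network and the bits its links can carry, which frequency queries can be answered? Known tight bounds concern particular statistics, chiefly frequency moments on a star [2]–[4]. To our knowledge, the answer for general symmetric norms was not known even for two nodes.

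We answer the question for all queries that ignore the names of the elements, on all networks.

- **A formula.** Every profile $Y$ has an explicit *envelope*, determined by the cuts of the network. One protocol finds a $Y$ such that the true profile lies between $Y$ and its envelope (Theorem 2). No protocol can tell apart the profiles in that range (Theorem 1).
- **One protocol for every query.** From $Y$ alone, the server can answer any query that some protocol could have answered (Theorem 3). In particular, we obtain the best approximation ratio for every symmetric norm (Corollary 4).
- **The reach of summable sketches.** The suggestion of [1] is correct on trees with equal budgets and at least $\sqrt n$ sites (Theorem 5). It is false for two sites.

The first two results, and the positive part of the third, allow a $1+O(\epsilon)$ distortion of counts and ranks. They also allow a factor in the budgets that is polylogarithmic in the problem size and polynomial in $1/\epsilon$. The topology is known, the coins are shared, and competing protocols must work for every split of the data. Except in Theorem 5, our protocol is interactive and the nodes retain their local counts.

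### A. The "hiding" idea of our solution

Suppose a site holds many more elements of count $h$ than it can describe across the cut around it. It can then add $h$ to an iceberg without being noticed. Several sites can do this at once, each with its own cut and its own $h$. The envelope is the largest total that can be hidden in this way.

The main work is to show that nothing else can be hidden. We arrange the sites into nested clusters by connectivity. Sampled elements climb through the clusters in a tournament, and a cluster discards an element whose count there is small enough to be hidden. A large element can still be crowded out by rivals. We show that the rivals can then be found by another run of the same tournament, which improves our estimate of the profile. After polylogarithmically many improvements, nothing lies above the envelope.

Section II defines the problem and Section III presents the algorithm. Section IV proves the two bounds, and Section V derives their consequences. Section VI discusses earlier work and Section VII concludes.

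## II. Problem Definition

The network is a connected undirected graph $G$ with a positive integer budget $c_e$ on each link $e$. A set $K$ of $m\ge2$ nodes, the *sites*, hold data. The other nodes are relays. Site $v$ holds $x^v\in\mathbb Z_{\ge0}^n$. We write $x_i(A)=\sum_{v\in A}x_i^v$ and $x_i=x_i(K)$, and we assume $x_i\le M$. One node, the server, produces the output.

Nodes know the network and share random coins. They may compute arbitrarily and interact for any number of rounds. In a *$c$-protocol*, for each outcome of the coins, the record of link $e$ (its messages and their timing) takes at most $2^{c_e}$ values. This includes every protocol that sends $c_e$ bits over $e$ on a fixed schedule.

Fix $0<\epsilon\le1/10$ and let $N=n+M+\sum_ec_e+1/\epsilon$. The notation $\tilde O$ hides factors polynomial in $\log N$ and $1/\epsilon$. "With high probability" (w.h.p.) means failure probability at most $N^{-a}$, for a constant $a$ as large as we wish.

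*Definition 1:* A *profile* is a nonincreasing sequence $P(1),P(2),\ldots$ of nonnegative integers that vanishes after rank $n$. For real $t>0$ we put $P(t)=P(\lceil t\rceil)$. The profile $x^*$ of the input is $x$ in sorted order. Let $\#_P(y)$ be the number of entries of $P$ that exceed $y$. We write $P\preceq_\epsilon Q$ if
$$\#_P(e^\epsilon y)\le e^\epsilon\,\#_Q(y)\qquad\text{for all real }y\ge0 .$$
Two profiles are *$\epsilon$-close* if this holds in both directions.

Closeness does not forgive the loss of even one iceberg. The largest entries of $\epsilon$-close profiles agree within a factor $e^\epsilon$.

*Definition 2 (Envelope):* Let $\mathbf v=(v_1,\ldots,v_k)$ be a sequence of $k\ge2$ distinct sites. Let $\kappa_j$ be the least total budget of a cut separating $v_j$ from the rest of the sequence, and let $R_j(\mathbf v)=j(\kappa_1+\cdots+\kappa_j)$. The *envelope* of a profile $Y$ is the profile
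$$\mathcal H_cY(s)=\max\Big\{Y(s),\ \max_{\mathbf v}\sum_{j}Y\big(sR_j(\mathbf v)\big)\Big\},\qquad s=1,2,\ldots$$
We let $\mathcal C_c(Y)$ be the set of profiles $P\le M$ with $Y\le P\preceq_\epsilon\mathcal H_cY$.

**Example:** On a star whose leaves are the sites and whose links have budget $b$,
$$\mathcal H_cY(s)=\max\Big\{Y(s),\ \sum_{j=1}^mY(sbj^2)\Big\}.$$
Suppose $Y$ has $n'$ entries equal to $\lambda T$. At $s=1$ the sum is $\lambda T\min(m,\lfloor\sqrt{n'/b}\rfloor)$. For $m\ge1/\lambda$ it falls below $T$ when $b$ is about $n'\lambda^2$. Taking $n'=n$ and $n'=\|x\|_1/(\lambda T)$ gives, up to constants, the two sketch sizes of [1].

## III. Algorithmic Overview

### A. Clusters and Lanes

We first replace the network by a multigraph on the sites.

*Lemma 1:* There is a multigraph $G'$ on $K$, each edge of which is assigned a path in $G$ between its ends, with two properties.

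(a) For $\emptyset\ne A\subsetneq K$, the number $d(A)$ of edges leaving $A$ is at least the least budget of a cut of $G$ separating $A$ from $K\setminus A$.

(b) Link $e$ lies on $O(c_e\log^2N)$ of the paths.

*Proof:* By [5, Theorem 3.6] there is a capacitated graph $F$ on $K$ with the following properties. Every multicommodity flow between sites that is feasible in $G$ is feasible in $F$. Every such flow that is feasible in $F$ can be routed in $G$ with congestion $O(\log m)$. By max-flow min-cut, the capacities of $F$ satisfy (a). In particular, every cut of $F$ has capacity at least 1.

Route each edge of $F$ in $G$, as a demand equal to its capacity. Multiply the flow by $C\log N$, for a large constant $C$, and decompose it into paths of weight at most 1. Keep each path, as an edge of $G'$, independently with probability equal to its weight.

Karger's sampling theorem [6] says that if edges are kept independently and every cut has expected size at least $C\log m$, then with probability at least $0.9$ every cut has at least half its expected size. This gives (a). The Chernoff bound and a union bound over the links give (b) with probability at least $0.9$. ∎

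We now form nested partitions of $K$, as in the strong components of Benczúr and Karger [7]. The only *cluster* of level 0 is $K$. To obtain level $\ell$ from level $\ell-1$, keep splitting any part whose induced subgraph of $G'$ has a cut with fewer than $2^\ell$ edges, along that cut. Let $r_\ell$ be the number of level-$\ell$ clusters. Let $L=O(\log N)$ be the first level at which all are singletons. Level $\ell$ results from $r_\ell-1$ splits in total, so
$$\sum_{A\text{ of level }\ell}d(A)\le2^{\ell+1}r_\ell. \tag{1}$$

A *lane* of level $\ell$ orders the sites of each level-$\ell$ cluster so that every finer cluster is an interval. It also joins consecutive sites by walks in $G'$.

*Lemma 2:* For each $\ell<L$ there are $2^\ell$ lanes of level $\ell$ that together use each edge of $G'$ at most $6L$ times.

*Proof:* A $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees [8]. Doubling the edges, we see that a level-$j$ cluster has $2^j$ spanning trees that together use each edge at most twice. Lane $\beta$ uses the $\beta$-th tree of every cluster of level at least $\ell$.

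To order a cluster, first order its children recursively. Then list the children in the order in which a tour around the cluster's tree meets their first sites. From the last site of a child, walk in that child's tree to its first site, and then follow the tour to the first site of the next child. Each tree edge is used at most three times, and at most $L$ levels are involved. ∎

A *sweep* passes a list of $\tilde O(1)$ numbers along each of a family of disjoint intervals, either to broadcast the list or to add up lists. By Lemmas 1 and 2, a sweep in all lanes of one level at once costs $\tilde O(c_e)$ bits on link $e$.

### B. Our Algorithm

Let $\theta=(\theta_1,\ldots,\theta_L)$ be nonnegative thresholds. The share of element $i$ at site $v$ *survives at level $\ell$* if, for every $j\ge\ell$, the level-$j$ cluster $A$ containing $v$ has $x_i(A)>\theta_j$. Let $z_i^\ell(I)$ be the sum of $x_i^v$ over the sites $v\in I$ whose shares survive at level $\ell$. Put $z_i^\ell=z_i^\ell(K)$.

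Take $g=\Theta(\log N)$, with a large constant, and set
$$\delta=\epsilon/2,\qquad \rho=g/\delta^2,\qquad J=2+\log_2M,\qquad \Lambda=1024J/\delta^2,$$
$$L'=L(1+\lceil\log_2m\rceil),\qquad W=\lceil8g\rho\Lambda L'\rceil,\qquad D_\ell=2^{\ell+1}r_\ell^2 .$$
A *grid rank* is a number $e^{a\delta}$, where $a\ge-1$ is an integer.

**Algorithm 1** PROBE$(\theta,\tau,t)$

1. With shared coins, put each element into a set $U$ independently with probability $q=\min(1,\rho/t)$.
2. Each site $v$ puts each $i\in U$ on its list independently with probability $\min(1,gx_i^v/\tau)$.
3. **for** $\ell=L$ down to $1$ **do**
   - Each level-$\ell$ cluster $A$ deletes from its list every $i$ with $x_i(A)\le\theta_\ell$.
   - With shared coins, hash $U$ at random into $2^{\ell-1}$ groups, one for each lane of level $\ell-1$.
   - For each group and each cluster $C$ of level $\ell-1$, run a balanced binary tournament whose leaves are the children of $C$ in lane order. Each node of the tournament is an interval $I$. The candidates at a leaf are its listed elements from this group. The candidates at an inner node are those kept by its two halves. The node keeps the $3W$ candidates with the largest $z_i^\ell(I)$, or all of them if there are fewer.
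   - The list of $C$ consists of the winners of all groups. Every site of $C$ learns them, together with $x_i(C)$ and $z_i^\ell(C)$.
4. Return the $\lceil e^{\delta/2}qt\rceil$-th largest count $x_i$ on the list of $K$, or 0 if the list is too short.

**Algorithm 2** PROFILE ESTIMATION

1. Set $Y=0$.
2. **for** all grid ranks $s,t\le n$, all $k\in\{1,\ldots,L\}$, and all powers of two $\tau\in[1,M]$ **do**
   - Set $\theta_\ell=e^\delta Y(\lceil s\rceil D_\ell)$ for $\ell\ge k$, and $\theta_\ell=0$ for $\ell<k$.
   - Let $h=$ PROBE$(\theta,\tau,t)$, using fresh coins.
   - If $h>e^\delta Y(t)$, replace $Y(j)$ by $\max(Y(j),h)$ for all $j\le\lceil t\rceil$.
3. If $Y$ changed during step 2, repeat step 2. Otherwise send $Y$ to the server.

The algorithm never mentions a query, and it does not compute the envelope.

## IV. What the Network Can Hide

### A. Lower Bound

Consider the following *game*. Players $v_1,\ldots,v_k$ lie in disjoint node sets $S_1,\ldots,S_k$, and the links leaving $S_j$ have total budget $\kappa_j\ge1$. There are $\nu=n_1+\cdots+n_k$ tokens, where the $n_j$ are positive integers.

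Independently, each token $u$ receives an owner $\omega_u$, equal to $j$ with probability $n_j/\nu$. The owner holds the token with probability $1/2$, and no one else holds it. Finally, one uniformly random token is reassigned. If the game is *off*, nobody holds this token. If the game is *on*, every player holds it. The input of $v_j$ is a function of the set $X_j$ of tokens it holds, and all other inputs are fixed.

The next lemma adapts the argument of [9], [10] to unequal cuts.

*Lemma 3:* Turning the game on changes the acceptance probability of a $c$-protocol by at most $4\sqrt{\sum_j\kappa_j/n_j}$.

*Proof:* By averaging, we may fix the coins. Let $\Pi_j$ consist of the output bit and the records of the links leaving $S_j$, and let $\Pi=(\Pi_1,\ldots,\Pi_k)$. Whether a value of $\Pi$ occurs can be checked separately inside each $S_j$ and in the rest of the graph. So the inputs producing that value form a product set. Moreover, $\Pi$ is determined by $\Pi_j$ and the other players' sets $X_{-j}$.

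Consider the distribution before reassignment. Given $\omega$, the indicators $X_{j,u}$ are independent. Hence
$$\sum_uI(X_{j,u};\Pi\mid\omega)\le I(X_j;\Pi\mid\omega)\le I(X_j;\Pi_j\mid X_{-j},\omega)\le\kappa_j+1\le2\kappa_j .$$

Fix $u$ and the owners $\omega_{-u}$ of the other tokens. For a set $F$ of players, let $\psi_F$ be the entrywise square root of the distribution of $\Pi$ when exactly the players in $F$ hold $u$. Put $\Delta(F)=\|\psi_F-\psi_\emptyset\|_2^2$.

A sample from one of two distributions, chosen by a fair bit, carries at least their squared Hellinger distance in information about the bit [9]. When $\omega_u=j$, this distance is $\Delta(\{j\})/2$. Averaging over $u$ and $\omega_{-u}$ gives
$$\mathrm E\,\Delta(\{j\})\le4\kappa_j/n_j. \tag{2}$$

We next recall Jayram's argument [10]. By the product structure, $\psi_F\psi_{F'}=\psi_\emptyset\psi_{F\cup F'}$ entrywise for disjoint $F,F'$. All these are unit vectors, so $\|\psi_F-\psi_{F'}\|_2^2=\Delta(F\cup F')$. For disjoint sets $F_1,\ldots,F_r$ it follows that
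$$\sum_{a<b}\Delta(F_a\cup F_b)\le r\sum_a\Delta(F_a).$$
If $r$ is even, merging the sets along a random perfect matching therefore multiplies the sum of their $\Delta$ values by at most $r/(r-1)$ in expectation. Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{a\ge1}(1-2^{-a})^{-1}<4$, we get
$$\Delta(\{1,\ldots,k\})\le4\sum_j\Delta(\{j\}).$$
The total variation distance between the on and off transcripts is at most $\mathrm E\sqrt{\Delta(\{1,\ldots,k\})}$. Now apply (2) and Jensen's inequality. ∎

We now play many games at once. The result is a single distribution that passes for every profile between $Y$ and its envelope.

*Theorem 1:* There is an integer $B=\tilde O(1)$ with the following property. For every profile $Y\le M$ there is an input distribution $\mathcal D_Y$, and for every $P\in\mathcal C_{Bc}(Y)$ there is an input distribution $\mathcal D_{Y,P}$, such that

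(a) every input drawn from $\mathcal D_{Y,P}$ has a profile $2\epsilon$-close to $P$;

(b) the acceptance probabilities of any $c$-protocol under $\mathcal D_Y$ and $\mathcal D_{Y,P}$ differ by at most $\epsilon$.

*Proof:* Write $\mathcal H=\mathcal H_{Bc}$, and set
$$\Gamma=\Big(1+\frac{\ln n}{\epsilon}\Big)\Big(1+\frac{\ln M}{\epsilon}\Big),\qquad \gamma=\Big\lceil\frac{64\Gamma^2(1+\ln m)}{\epsilon^2}\Big\rceil,\qquad B=\Big\lceil\frac{2\Gamma\gamma}{\epsilon}\Big\rceil .$$
Divide the ranks $1,\ldots,n$ into blocks according to the intervals $[e^{a\epsilon},e^{(a+1)\epsilon})$. A block with first rank $s$ has size $w\le s$. Call it *open* if $\mathcal HY(s)>Y(s)$, and *closed* otherwise. A *height* is an integer $\lceil e^{a\epsilon}\rceil\le M$, with $a\ge0$ an integer.

*The games.* Consider an open block. There is a sequence $\mathbf v$ with $\mathcal HY(s)=\sum_jY(sBR_j)$, where $R_j$ and $\kappa_j$ refer to the budgets $c$. Choose $S_j\ni v_j$ inclusion-minimal among the sides of minimum cuts isolating $v_j$. These sets are disjoint, by the usual uncrossing argument [11]. Indeed, $S_i\setminus S_j$ and $S_j\setminus S_i$ are again isolating, and their two cuts have total budget at most $\kappa_i+\kappa_j$. So both are minimum cuts, and minimality forces $S_i\cap S_j=\emptyset$.

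For each height $p\le\mathcal HY(s)$ we set up an independent game. Write $p=\sum_jh_j$ with integers $0\le h_j\le Y(sBR_j)$. The players are the $v_j$ with $h_j>0$, and $n_j=\gamma j\kappa_j$. Each token stands for $w$ fresh elements. A player $v_j$ holding the token has count $h_j$ for each of them. Turning the game on thus creates $w$ elements of count $p$.

Let $y\ge0$, and let $j$ be the last index with $h_j>y$, if there is one. Then $\#_Y(y)\ge sBR_j$, while $\sum_{i\le j}\gamma i\kappa_i\le\gamma R_j$. Therefore
$$w\sum_{i:\,h_i>y}n_i\le\frac\gamma B\,\#_Y(y). \tag{3}$$
There are at most $\Gamma$ games. Taking $y=0$ shows that together they use $n_0\le\epsilon n/2$ elements.

*The distributions.* For each rank at most $n-n_0$ in a closed block with first rank $s$, place a fresh element of count $Y(s)$ at a fixed site. At most $n$ elements are used in all. An open block has $s\le n/B$, so it ends before rank $n-n_0$.

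In $\mathcal D_Y$ all games are off. Given $P$, let $P'=\min(P,\mathcal HY)$. Then $P\preceq_\epsilon P'\le P$, and $P'(s)=Y(s)$ at the first rank of each closed block. In each open block with $P'(s)>0$, turn on the game whose height is the largest one not exceeding $P'(s)$. This height is at least $e^{-\epsilon}P'(s)$. Condition on the event that, in every game, each player $v_j$ held at most $n_j$ tokens before reassignment. The result is $\mathcal D_{Y,P}$.

*Proof of (b).* Turn the games on one at a time. By Lemma 3, each step changes the acceptance probability by at most $4\sqrt{(1+\ln m)/\gamma}\le\epsilon/(2\Gamma)$. By the Chernoff bound, the conditioning event fails with probability at most $\Gamma me^{-\gamma/6}\le\epsilon/2$.

*Proof of (a).* Each rank up to $n-n_0$ contributes an element with count in $[e^{-\epsilon}P'(s),P'(s)]$, where $s$ begins its block. All other nonzero elements come from tokens that were not reassigned. By (3), at most $(\epsilon/2)\#_Y(y)$ of these exceed $y$. Every rank in a block is less than $e^\epsilon s$, so
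$$\#_x(y)\le e^\epsilon\#_{P'}(y)+\tfrac\epsilon2\#_Y(y)\le e^{2\epsilon}\#_P(y).$$
In the other direction,
$$\#_x(y)\ge\min\{\#_{P'}(e^\epsilon y),\,n-n_0\}\ge e^{-\epsilon}\#_{P'}(e^\epsilon y)\ge e^{-2\epsilon}\#_P(e^{2\epsilon}y).\qquad∎$$

### B. The Algorithm Matches the Lower Bound

*Theorem 2:* Algorithm 2 sends $\tilde O(c_e)$ bits over each link $e$. On every input, w.h.p., its output satisfies $x^*\in\mathcal C_c(Y)$.

*1) Communication Cost:* Consider one tournament. A leaf $A$ already knows $z_i^\ell(A)$ for its listed elements. After the deletions this value equals $z_i^{\ell+1}(A)$, or the local count if $\ell=L$.

An inner interval broadcasts its at most $6W$ candidates. For each $j\ge\ell$, the level-$j$ clusters inside it add up and broadcast their counts of these candidates. Each site then knows which of its shares survive, and one more sum gives $z_i^\ell(I)$. So a layer of the tournaments takes $O(L)$ sweeps. A probe has at most $L'$ layers and costs $\tilde O(c_e)$ bits on link $e$.

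Each update in Algorithm 2 makes $Y(t)$ positive, or multiplies it by more than $e^\delta$, at one of $\tilde O(1)$ grid ranks. Since $Y\le M$, there are $\tilde O(1)$ updates and hence $\tilde O(1)$ probes. The final $Y$ is described by its values at the grid ranks. Padding gives a fixed schedule.

*2) Analysis:* We measure crowding by a capped second moment,
$$\Phi(z,\tau)=\sum_i\min(1,z_i/\tau)^2 .$$

*Lemma 4:* Fix $\theta,\tau,t$ and $y\ge0$. W.h.p. the value $h$ returned by PROBE satisfies the following.

(a) $h\le x^*(t)$.

(b) Suppose that $\Phi(z^\ell,\tau)\le\Lambda t2^\ell$ for all $\ell$, and that at least $e^\delta t$ elements have $z_i^1\ge\tau$ and $x_i>y$. Then $h>y$.

*Proof:* Fewer than $t$ elements exceed $x^*(t)$. W.h.p. fewer than $e^{\delta/2}qt$ of them lie in $U$. This is trivial if $q=1$ and follows from the Chernoff bound otherwise. Listed counts are exact, so (a) holds.

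Likewise, under the hypothesis of (b), w.h.p. at least $e^{\delta/2}qt$ of the stated elements lie in $U$. It remains to show that a fixed $i\in U$ with $z_i^1\ge\tau$ reaches the final list w.h.p.

The *rivals* of $i$ at level $\ell$ are the other elements of $U$ in its group. Each element is a rival independently with probability $q2^{1-\ell}$. The rivals therefore contribute at most $2\rho\Lambda$ to $\Phi(z^\ell,\tau)$ in expectation, and at most $4\rho\Lambda$ w.h.p. Fix $U$ and the hash functions so that this holds at every level. Call a rival $j$ *light* if $z_j^\ell<\tau$. At most $4\rho\Lambda$ rivals are not light, and the light ones satisfy $\sum_j(z_j^\ell)^2\le4\rho\Lambda\tau^2$.

For each node $I$ of a tournament for the group of $i$ in iteration $\ell$, define
$$\sigma_I=\frac g{\tau W}\sum_{j\text{ light}}z_j^\ell(I)^2 .$$
The intervals of one layer are disjoint, so their values $z_j^\ell(I)^2$ sum to at most $(z_j^\ell)^2$. Summing over all layers of all iterations gives
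$$\sum_I\sigma_I\le L'\cdot\frac g{\tau W}\cdot4\rho\Lambda\tau^2\le\frac\tau2. \tag{4}$$

A rival $j$ can be a candidate at $I$ only if step 2 listed it at a site of $I$ where its share survives at level $\ell$. These events are independent for different $j$, and each has probability at most $gz_j^\ell(I)/\tau$. Among light rivals with $z_j^\ell(I)>\sigma_I$, the expected number for which the event occurs is at most $W$. W.h.p. the number is at most $2W$, for all $I$. Since $2W+4\rho\Lambda<3W$, element $i$ is never eliminated at a node with $z_i^\ell(I)>\sigma_I$.

Call the other nodes *bad*. Badness does not depend on the coins of step 2. A bad node has $z_i^1(I)\le z_i^\ell(I)\le\sigma_I$. By (4), the shares of $i$ that survive at level 1 and lie in no bad interval add up to at least $\tau/2$. With probability at least $1-e^{-g/2}$, step 2 lists $i$ at one of these sites. From there it passes every deletion and every tournament. ∎

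The next lemma holds all that we need to know about the envelope.

*Lemma 5:* Let $Y$ be a profile, let $s\ge1$ be an integer, and let $H=\mathcal H_cY(s)$.

(a) If $A_1,\ldots,A_k$ are disjoint clusters of levels $\ell_1\le\cdots\le\ell_k$, then $\sum_jY(sD_{\ell_j})\le H$.

(b) If $s\le t\le sD_\ell$, then $tY(t)^2\le8s2^\ell H^2$.

*Proof:* (a) The case $k\le1$ follows from $H\ge Y(s)$. Otherwise choose $v_j\in A_j$. By Lemma 1, $\kappa_j\le d(A_j)$. The sets $A_1,\ldots,A_j$ are disjoint unions of level-$\ell_j$ clusters. So $j\le r_{\ell_j}$, and (1) gives $\kappa_1+\cdots+\kappa_j\le2^{\ell_j+1}r_{\ell_j}$. Hence $R_j\le D_{\ell_j}$, as required.

(b) Let $k=\lfloor\sqrt{t/(s2^{\ell+1})}\rfloor$, so that $k\le r_\ell$. If $k\le1$, then $t<8s2^\ell$ and $Y(t)\le H$. Otherwise choose one site from each of the $k$ level-$\ell$ clusters with the smallest $d(A)$. By (1), every $R_j$ is at most $k^22^{\ell+1}\le t/s$. Thus $H\ge kY(t)$, and also $t\le8k^2s2^\ell$. ∎

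*Lemma 6:* Let $z\in\mathbb Z_{\ge0}^n$ be nonzero and let $1\le\tau_0\le M$. There are a value $\tau=\tau_0/2^a>1/2$, with $a\ge0$ an integer, and a grid rank $t\le n$ such that at least $e^\delta t$ entries of $z$ are at least $\tau$, and
$$t\tau^2\ge\frac{\Phi(z,\tau_0)\,\tau_0^2}{8J}. \tag{5}$$

*Proof:* There are at most $J$ such values $\tau$. Every nonzero entry satisfies $\tau\le\min(z_i,\tau_0)<2\tau$ for one of them. So for some $\tau$, the number $\nu$ of entries that are at least $\tau$ satisfies $4J\nu\tau^2\ge\Phi(z,\tau_0)\tau_0^2$. Take the largest grid rank $t$ with $e^\delta t\le\nu$. Then $t\ge\nu/2$. ∎

*Proof of Theorem 2:* Assume that Lemma 4 holds for every probe, with $y=e^\delta Y(t)$. Part (a) gives $Y\le x^*$ throughout. From now on $Y$ is the output, and we consider the last pass, in which no probe caused an update.

Fix a grid rank $s$. Put $\bar s=\lceil s\rceil\le2s$ and $H=\mathcal H_cY(\bar s)$. We will show that
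$$\#_x(e^{2\delta}H)<e^\delta s. \tag{6}$$
This is trivial if $s>n$ or $H\ge M$, so assume neither. Define the vectors $z^\ell$ using the thresholds $\theta_\ell=e^\delta Y(\bar sD_\ell)$ at all levels. Let $\tau_0$ be the largest power of two not exceeding $\max(1,\delta H)$.

*Large elements survive.* A share of $i$ that does not survive at level 1 lies in a cluster $A$, of some level $\ell$, with $x_i(A)\le\theta_\ell$. The maximal such clusters are disjoint. By Lemma 5(a), $z_i^1\ge x_i-e^\delta H$. If $x_i>e^{2\delta}H$, then $z_i^1$ is an integer exceeding $\delta H$, and so $z_i^1\ge\tau_0$.

*No level is crowded.* We claim that $\Phi(z^\ell,\tau_0)\le\Lambda s2^\ell$ for all $\ell$. Suppose not. Let $k$ be the largest level at which this fails, and write $\phi=\Phi(z^k,\tau_0)>\Lambda s2^k$. Apply Lemma 6 to $z^k$ to obtain $\tau$ and $t$. By (5), $t\ge\phi/(8J)\ge\bar s$.

Consider the probe with parameters $s,t,k,\tau$. Its surviving vectors are $z^\ell$ for $\ell>k$, and $z^k$ for $\ell\le k$. By the choice of $k$, its level-$\ell$ vector has capped moment at most $2^\ell\phi$ at $\tau_0$. At $\tau$ the capped moment is therefore at most
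$$(\tau_0/\tau)^2\,2^\ell\phi\le8Jt2^\ell\le\Lambda t2^\ell .$$
This probe caused no update. By Lemma 4(b), some element with $z_i^k\ge\tau$ has $x_i\le e^\delta Y(t)$. Hence $\tau\le e^\delta Y(t)$.

The same element has a share surviving at level $k$, so $x_i>\theta_k=e^\delta Y(\bar sD_k)$. It follows that $Y(t)>Y(\bar sD_k)$, and so $t<\bar sD_k$. Lemma 5(b) now applies. Using $H\le2\tau_0/\delta$, we get
$$t\tau^2\le2tY(t)^2\le32s2^kH^2\le128s2^k\tau_0^2/\delta^2 .$$
With (5), this gives $\phi\le\Lambda s2^k$, a contradiction. The claim follows.

Now apply Lemma 4(b) to the probe with $t=s$, $k=1$ and $\tau=\tau_0$. If (6) failed, this probe would have returned a value above $e^\delta Y(s)$ and caused an update. So (6) holds.

Finally, let $y\ge0$ and $\nu=\#_{\mathcal H_cY}(y)$. Take the smallest grid rank $s>\nu$. Then $H\le y$, so (6) gives $\#_x(e^\epsilon y)<e^\delta s$. The right side is at most $e^\epsilon\nu$ if $\nu\ge1$, and equals 1 if $\nu=0$. Thus $x^*\preceq_\epsilon\mathcal H_cY$. ∎

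## V. Properties

### A. Arbitrary Queries

A *symmetric frequency query* assigns a set of acceptable answers to each profile. We assume nothing else about it, such as monotonicity or an additive form.

*Theorem 3:* For every network and budgets $c$ there is one protocol, sending $\tilde O(c_e)$ bits over each link $e$, with the following property. Suppose that a $c$-protocol answers some symmetric frequency query acceptably with probability at least $p$ on every input. Then on every input the server can produce, with no further communication and with probability at least $p-2\epsilon$, an answer that is acceptable for a profile $2\epsilon$-close to $x^*$.

*Proof:* Run Algorithm 2 for the budgets $Bc$. With probability at least $1-\epsilon$ we have $x^*\in\mathcal C_{Bc}(Y)$. The server draws a synthetic input from $\mathcal D_Y$ and simulates the given $c$-protocol on it.

Let $\mathcal S$ be the set of answers acceptable for some profile $2\epsilon$-close to $x^*$. Under $\mathcal D_{Y,x^*}$, the given protocol answers in $\mathcal S$ with probability at least $p$. Running it and testing membership in the fixed set $\mathcal S$ is a $c$-protocol. By Theorem 1, the probability under $\mathcal D_Y$ is at least $p-\epsilon$. ∎

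Prior knowledge about the data is expressed by accepting every answer on the excluded profiles. In that case, the guarantee is informative for inputs that satisfy the promise with a $2\epsilon$ margin.

### B. Symmetric Norms

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For such a norm, define
$$\alpha(c)=\max_{0\ne Y\le M}\frac{\|\min(M,\mathcal H_cY)\|}{\|Y\|},$$
where $Y$ ranges over profiles.

*Corollary 4:* W.h.p. the output of Algorithm 2 satisfies
$$\|Y\|\le\|x\|\le e^{2\epsilon}\alpha(c)\|Y\|$$
for all symmetric norms at once. Conversely, if $1\le a<e^{-8\epsilon}\alpha(Bc)$, then no $c$-protocol outputs a value in $[\|x\|/a,\|x\|]$ with probability at least $2/3$ on every input.

*Proof:* The sum of the $k$ largest entries of $P$ is $\int_0^\infty\min(k,\#_P(y))\,dy$. So $P\preceq_\epsilon Q$ implies that $P$ is weakly majorized by $e^{2\epsilon}Q$. Symmetric norms respect weak majorization [12], and hence $\|P\|\le e^{2\epsilon}\|Q\|$. Theorem 2 and $x\le M$ give $x^*\preceq_\epsilon\min(M,\mathcal H_cY)$, which proves the first claim.

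For the second, let $Y$ attain $\alpha(Bc)$ and put $P=\min(M,\mathcal H_{Bc}Y)$. Both $Y$ and $P$ lie in $\mathcal C_{Bc}(Y)$. The norm is at most $e^{4\epsilon}\|Y\|$ under $\mathcal D_{Y,Y}$ and at least $e^{-4\epsilon}\|P\|$ under $\mathcal D_{Y,P}$. A protocol with ratio $a$ would distinguish these distributions with advantage $1/3$. Theorem 1 allows only $2\epsilon$. ∎

### C. Icebergs over an Arbitrary Background

Suppose normal traffic has a profile bounded by some $Q\le M$. The bound $Q$ may describe a gap, a sparsely populated gap, or a power law. Let the server raise an alarm when $Y\not\le Q$.

By Theorem 2, w.h.p. normal traffic raises no alarm, while any count above $e^\epsilon\mathcal H_cQ(1)$ does. Conversely, raise the first entry of $Q$ to $\min(M,\mathcal H_{Bc}Q(1))$. The resulting profile lies in $\mathcal C_{Bc}(Q)$, so no $c$-protocol separates its $2\epsilon$-neighborhood from that of $Q$. The envelope at rank 1 is thus the detection threshold.

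### D. Streamed Data and Summable Sketches

In general, interaction is necessary. Take two sites joined to a server, and ask whether the largest count is 3 or 4, given that all other counts are at most 1. Some site sees the large element at least twice, so $O(\log n)$ bits suffice interactively. Now let one site hold an element three times while the other holds a 0/1 vector. In a one-round protocol, the second site's message must solve the indexing problem, which takes $\Omega(n)$ bits [13].

With enough sites, however, subsampled copies of the grouped tug-of-war counters of [1] are all that is needed.

*Theorem 5:* Let $G$ be a tree in which every link has budget $b$, and suppose $2bm^2\ge n$. There is a linear sketch of $\tilde O(b)$ bits, using shared random hash functions, from which the server obtains $Y$ with $x^*\in\mathcal C_c(Y)$ w.h.p. Hence Theorem 3 and Corollary 4 hold on such trees with one pass over each local stream and one message per link.

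*Proof:* Root the tree at a site and delete the link above every other site. This leaves $m$ components, each with one site, whose boundaries have average budget at most $2b$. The proof of Lemma 5(b), with $b$ in place of $2^\ell$ and $m$ in place of $r_\ell$, gives
$$tY(t)^2\le8\bar sb\,(\mathcal H_cY(\bar s))^2\qquad\text{for integers }\bar s\ge1\text{ and }\bar s\le t\le n. \tag{7}$$

For each grid rank $t\le n$, sample $U$ as in PROBE. Let $\phi_0=512J\rho b$. Keep $g$ independent rows of a CountSketch [14] of $U$, each with $\lceil64\phi_0/\delta^2\rceil$ counters. Thus each row hashes the elements to counters and adds their counts with random signs. Estimate $x_i$ by the $\lceil g/3\rceil$-th smallest of its $g$ signed counters. The error in a row is symmetric, so w.h.p. no estimate exceeds the true count.

Let $h_t$ be the $\lceil e^{\delta/2}qt\rceil$-th largest estimate, or 0 if there is none. Let $Y$ be the least profile with $Y(t)\ge h_t$ for all these $t$. As in Lemma 4(a), $Y\le x^*$ w.h.p.

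Suppose that $\Phi(x,\tau)\le256Jbt$ and that at least $e^\delta t$ counts are at least $\tau$. W.h.p. the elements of $U$ contribute at most $\phi_0$ to $\Phi(x,\tau)$. In one row, an element then shares its counter with another count of at least $\tau$ with probability at most $1/16$. By Chebyshev's inequality, the smaller counts cause an error above $\delta\tau/2$ with probability at most $1/16$. So w.h.p. all estimates are within $\delta\tau/2$, and
$$Y(t)\ge e^{-\delta}\tau. \tag{8}$$

As in the proof of Theorem 2, it suffices to establish (6). Let $\tau_0=x^*(e^\delta s)$. Then (6) follows if $\tau_0\le e^\delta H$, and we may assume $\tau_0\ge1$.

If $\Phi(x,\tau_0)\le256Jbs$, then (8) gives $H\ge Y(s)\ge e^{-\delta}\tau_0$. Otherwise apply Lemma 6 to $x$. The resulting $\tau$ and $t$ satisfy $t\ge\bar s$ and $\Phi(x,\tau)\le8Jt$, so (8) holds for them. Combining (5), (7) and (8) yields
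$$32sb\,\tau_0^2<t\tau^2\le32sb\,H^2 .$$
Hence $\tau_0<H$. The sketch is linear, so it can be built from local streams and summed toward the server. ∎

## VI. Background and Related Work

Zhao *et al.* [1] build their algorithm on the sketch of Alon, Matias and Szegedy [15]. From them we take the question of how knowledge of the counts changes the cost of finding an iceberg, and the goal of serving all queries on all topologies.

In the coordinator model, Woodruff and Zhang [2] showed that nonnegative data make high frequency moments far cheaper than they are in a stream. Esfandiari *et al.* [3] and Woodruff, Xie and Zhou [4] obtained the optimal dependence on accuracy. Sums of the form $\sum_if(x_i)$ are studied in [3], [16]. These results count total communication, and for moments their dependence on $\epsilon$ is sharper than ours. Ours cover statistics with no additive form, on every topology.

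The closest result in spirit is that of Błasiok *et al.* [17], who characterize the turnstile streaming space of symmetric norms and give a universal sketch for them. Their lower bound uses signed updates and chooses the number of players to suit the norm. It therefore does not apply to nonnegative data on a given network. Ghazi, Kamath and Sudan [18] characterize two-party permutation-invariant functions of Boolean vectors up to polynomial factors. Valiant's canonical tester [19] is a precedent, in distribution testing, for one algorithm that serves all continuous symmetric properties.

Topology-dependent bounds for particular problems appear in [20]–[22]. They treat total communication or rounds for tasks such as set disjointness, element distinctness and spanning trees.

Several of our ingredients are known. Estimating level sets by subsampling is due to Indyk and Woodruff [23], and the sketch in Theorem 5 is of their type. Discarding small local counts and verifying sampled candidates are familiar from [2], [3]. Letting sampled candidates displace one another recalls pick-and-drop sampling [24]. The new parts are the envelope, the tournament and its analysis, the argument that crowding always improves the estimate, and the synthetic distribution $\mathcal D_Y$.

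## VII. Conclusion

Up to a small distortion of counts and ranks, and polylogarithmic factors in the link budgets, the envelope describes exactly what a known network can learn about the profile of its data. One protocol learns all of it, and on trees with equal budgets and many sites that protocol can be a summable sketch.

We have not optimized the powers of $\log N$ and $1/\epsilon$. Our results also do not address latency, unknown topologies, or protocols that divide a total budget among the links after seeing the data. It would be interesting to know whether a single protocol serves all queries in those settings too.
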